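# Strategyproof, Non-bossy and Efficient Multiple Assignment under Lexicographic Preferences, without Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms that assign bundles of indivisible objects without money. For lexicographic preferences, Hosseini and Larson showed that strategyproofness, non-bossiness, neutrality and Pareto C-efficiency characterize serial dictatorships with quotas. Babaioff and Manaker Morag later showed that efficiency follows from the other three axioms. We remove neutrality and impose no quota system. Under lexicographic preferences, a mechanism is strategyproof, non-bossy and efficient if and only if it is a *trading quota mechanism*. Such a mechanism runs a sequence of single-unit mechanisms with the same three properties, and at designated outcomes of each, one agent enlarges her pick to a prescribed number of objects. In some of these mechanisms an agent's report affects how many objects she receives. When this is excluded, the characterization extends to every domain of strict monotone preferences that contains the lexicographic ones, with efficiency required only at lexicographic profiles. We also determine which trading quota mechanisms are envy-free up to one object.

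## 1 Introduction

Courses, tasks and heirlooms are often distributed without payments, and one recipient may get several of them. A planner who relies on reported preferences would like the reports to be truthful and the outcome to leave no beneficial trade unmade. She may also want to stop an agent from rearranging other people's bundles at no cost to herself. These requirements are strategyproofness, efficiency and non-bossiness.

When every agent receives exactly one object, their consequences are known. Svensson [18] proved that serial dictatorships are the only such mechanisms that are also *neutral*, meaning that they ignore the names of the objects. Pycia and Ünver [16] removed neutrality and obtained the much larger class of trading cycles mechanisms. The difference matters because a neutral mechanism cannot give anyone a claim to a particular object.

For multiple assignment with lexicographic preferences, Hosseini and Larson [9] proved the counterpart of Svensson's theorem: the strategyproof, non-bossy, neutral and Pareto C-efficient mechanisms are the serial dictatorship quota mechanisms. Babaioff and Manaker Morag [2] removed the efficiency assumption and enlarged the domain, but kept neutrality. On the lexicographic domain their theorem shows that neutrality implies efficiency, given the two incentive axioms. Keeping efficiency and dropping neutrality is therefore a weaker hypothesis than the one in either paper.

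To our knowledge, the mechanisms satisfying this weaker hypothesis have not been identified. Theorem 4 of the preprint version of [9] states that they are sequential dictatorships, but top trading cycles with two agents is a counterexample. We prove the following.

- **A characterization without neutrality or quotas (Theorem 1).** For lexicographic preferences and any numbers of agents and objects, the strategyproof, non-bossy and efficient mechanisms are exactly the trading quota mechanisms. Bundle sizes and the total number of assigned objects may depend on the reports. The theorem reduces the multiple assignment problem to the single-unit problem, whose solutions serve as building blocks.

- **Larger domains (Theorem 2).** Consider any domain of strict monotone preferences containing the lexicographic ones. Require that, on lexicographic profiles, the outcome is efficient and no agent can affect the size of her own bundle. The strategyproof and non-bossy mechanisms are then exactly the sequences of single-unit rounds and dictator turns.

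- **Quotas and fairness (Corollaries 1 and 2).** Under lexicographic preferences and fixed positive individual quotas, the three axioms force a sequential dictatorship exactly when at most one quota equals one. With or without quotas, the three axioms make envy-freeness up to one object equivalent to envy-freeness up to any object on this domain, and we identify the mechanisms that achieve it.

## 2 Related Work

In the single-unit problem, Pápai [12] generalized Gale's top trading cycles procedure [17] to hierarchical exchange rules. Pycia and Ünver [16] characterized all group-strategyproof and efficient mechanisms; see also Bade [3]. We use their theorem to describe our building blocks, but none of our proofs depends on it.

For multiple assignment, earlier characterizations that assume efficiency without neutrality use richer domains and end in dictatorships. Pápai [14] treats all strict preferences, Ehlers and Klaus [7] treat responsive and separable preferences, and Hatfield [8] treats responsive preferences with equal quotas. Serial quota mechanisms originate with Pápai [13]. Amanatidis et al. [1] assume neither efficiency nor neutrality, but consider two additive agents who must share all objects. Hosseini et al. [10] add envy-freeness up to any object to the axioms of [9], and Chernulich and Yenmez [6] characterize picking sequences by a monotonicity condition. Both of these characterizations assume neutrality.

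Several of our tools are standard. Monotonicity under strategyproofness and non-bossiness appears in [18, 9], menus are the option sets of [4], and adjacent swaps are used as in [11]. Our notion of securing a set is a local relative of "control" in [1, 2]. The new step is to show that an agent who receives at least two objects splits the others into those ahead of her and those behind her, and that the second group cannot influence her or the first.

## 3 The Model

There are finite sets $N$ of agents and $M$ of objects. An *allocation* $\mu=(\mu_i)_{i\in N}$ consists of pairwise disjoint bundles, and objects may remain unassigned. It *serves* $i$ if $\mu_i\neq\emptyset$. It is a *matching* if every bundle has at most one object. We write $S-x+y$ for $(S\setminus\{x\})\cup\{y\}$.

Agent $i$ reports a strict ranking $P_i$ of $M$. Except in Theorem 2, her preference over bundles is *lexicographic*: she prefers $S$ to $T\neq S$ when the best object of $S\triangle T$ lies in $S$. The phrase "$i$ ranks $T,c,z$" means that the objects of $T$ come first, then $c$, then $z$, and then the rest. To *raise* or *lower* an object is to move it while keeping the order of the others. A *swap* exchanges two adjacent objects.

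A mechanism $\pi$ maps each profile $P=(P_i)_{i\in N}$ to an allocation, its *outcome*.

### 3.1 Properties

**Definition 1 (Efficiency).** An allocation is *efficient* at $P$ if no allocation assigning the same number of objects Pareto dominates it. A mechanism is efficient if its outcome is efficient at every profile.

This is the Pareto C-efficiency of [9], except that the number $C$ of assigned objects may vary with the profile. If all objects are assigned, it is ordinary Pareto efficiency.

**Definition 2 (Strategyproofness).** For all $P$, $i$ and $P_i'$, agent $i$ with ranking $P_i$ weakly prefers $\pi_i(P)$ to $\pi_i(P_i',P_{-i})$.

**Definition 3 (Non-bossiness).** For all $P$, $i$ and $P_i'$, if $\pi_i(P_i',P_{-i})=\pi_i(P)$, then $\pi(P_i',P_{-i})=\pi(P)$.

The *menu* of $i$ at $P$ is the set of bundles she can obtain by varying her report against $P_{-i}$. She can *secure* $S$ if some bundle in her menu contains $S$. Under strategyproofness she receives the best bundle in her menu. Hence no bundle in a menu strictly contains another, and an agent who can secure $S$ receives all of $S$ whenever she ranks $S$ first.

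A *picking sequence* is a list of agents, with repetitions allowed, in which each in turn takes her best remaining object. The next fact is known for complete allocations [5, 10]. Proofs omitted from the main text are in the appendix.

**Lemma 1.** *An allocation is efficient at $P$ if and only if some picking sequence produces it at $P$.*

Call $(x,y)$ an *envy pair* of $\mu$ at $P$ if some agent holds $x$, does not hold $y$, and ranks $y$ above $x$.

**Lemma 2.** *Let $\pi$ be strategyproof and non-bossy, and let $\pi(P)=\mu$.*

*(a) If every envy pair of $\mu$ at $P'$ is also one at $P$, then $\pi(P')=\mu$. In particular, nothing changes when an agent raises an object she holds or lowers one she does not hold.*

*(b) If an agent raises $y$ and the outcome changes, then she receives $y$.*

*(c) A swap does not change which objects the agent receives among those ranked above the swapped pair.*

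## 4 Allocation Mechanisms

Our building blocks are the solutions of the single-unit problem.

**Definition 4 (Trading Round).** A *trading round* is a strategyproof, non-bossy and efficient mechanism all of whose outcomes are matchings.

The set of agents served by a round may depend on the profile. However, an unserved agent has no envy pairs, so by Lemma 2(a) she cannot change the outcome. Thus, against fixed reports of the others, an agent is served under all of her reports or under none.

Pycia and Ünver [16] proved that if $|N|\le|M|$ and everyone receives exactly one object, then the group-strategyproof and Pareto efficient mechanisms are exactly the trading cycles mechanisms. In that setting, group-strategyproofness is equivalent to strategyproofness together with non-bossiness [12]. When $|N|\le|M|$, we can complete a trading round by letting the unserved agents pick one object each in a fixed order. This preserves the three properties, by the first paragraph of the proof of Theorem 2. Every such round is therefore the initial part of a trading cycles mechanism.

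One might expect larger bundles to arise only from dictator turns inserted between rounds. The following example shows otherwise.

**Example 1.** There are three agents and three objects $a,b,c$. The picking sequence depends on the reports as follows.

| Reports | Picking sequence |
|---|---|
| Agent 2 does not rank $a$ first | $2,1,3$ |
| Agents 1 and 2 both rank $a$ first | $1,2,3$ |
| Agent 2 ranks $a$ first and agent 1 does not | $2,1,1$ |

If agent 2 ranks $a$ first, then agent 1 chooses between $\{a\}$ and $\{b,c\}$. Her own report thus determines the size of her bundle. Nevertheless, Theorem 1 will show that the mechanism is strategyproof, non-bossy and efficient. Her choice resembles the clinch-or-pass moves of Pycia and Troyan [15].

### 4.1 Exits and Quotas

For a matching $\tau$, let $A_\tau$ be the set of objects it leaves unassigned. If $\tau$ does not serve $i$, let
$$E(\tau,i)=\{\tau+(i,a):a\in A_\tau\}$$
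be the set of matchings obtained by giving $i$ one of these objects.

**Definition 5 (Exit).** A pair $(\tau,i)$ with $|A_\tau|\ge2$ is an *exit* of a trading round $g$ if, for every $P_{-i}$, agent $i$ can obtain either all or none of the matchings in $E(\tau,i)$ as outcomes of $g$ by varying her report.

**Definition 6 (Trading Quota Mechanism).** A *trading quota mechanism* is specified, recursively in the number of agents, by:

- a trading round $g$;
- a possibly empty set of chosen exits $(\tau,i)$ whose sets $E(\tau,i)$ are pairwise disjoint;
- for each chosen exit, a quota $q$ with $2\le q\le|A_\tau|$;
- for each chosen exit and each $q$-subset $S\subseteq A_\tau$, a trading quota mechanism, called the *continuation*, for the objects $A_\tau\setminus S$ and the agents other than $i$ whom $\tau$ does not serve.

If $g(P)$ lies in no chosen set $E(\tau,i)$, the outcome is $g(P)$. If it lies in $E(\tau,i)$, then $\tau$ is carried out, agent $i$ receives the set $S$ of her $q$ best objects in $A_\tau$, and the corresponding continuation is run on the restricted rankings.

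A dictator turn with quota $q\ge 2$ is the case in which $g$ lets $i$ pick one object and $(\emptyset,i)$ is the chosen exit.

In Example 1, the round is top trading cycles between agents 1 and 2, where agent 1 owns $a$ and agent 2 owns the rest. Agent 3 receives the leftover object unless agent 2 gets $a$. The chosen exit is $(\{(2,a)\},1)$, with quota two. It is an exit because agent 1 can obtain both of its matchings when agent 2 ranks $a$ first, and neither otherwise.

## 5 Trading Quota Mechanisms

We prepare the characterization with five lemmas. In all of them, $\pi$ is strategyproof, non-bossy and efficient.

Let $\mu$ be an outcome of $\pi$. A pair is *tolerated* at $\mu$ if it is an envy pair of $\mu$ at some profile whose outcome is $\mu$. This notion depends only on $\pi$ and $\mu$. By Lemma 2(a), the outcome is $\mu$ at every profile where $\mu$ has no envy pair, or has a single envy pair and that pair is tolerated.

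**Lemma 3.** *Let $\pi(P)=\mu$ and $z\notin\mu_i$.*

*(a) If $c\in\mu_i$ and $(c,z)$ is not tolerated, then $i$ can secure $\mu_i-c+z$ at $P$.*

*Suppose further that $z\in\mu_k$ and that $k$ ranks some $a\in\mu_i$ immediately below $z$.*

*(b) If $i$ ranks $a$ first and $(c,z)$ is not tolerated for some $c\in\mu_i-a$, then $k$ can swap $z$ and $a$ without changing the outcome.*

*(c) If $(z,a)$ is not tolerated, then $k$ receives $z$ under every report of $i$ that gives $a$ to $i$.*

In top trading cycles, two agents who keep their endowments can each envy the other, at different profiles. This cannot happen if one of the agents holds two objects.

**Lemma 4.** *Let $\mu$ be an outcome with $|\mu_i|\ge2$, and let $z\notin\mu_i$.*

*(a) Either all of the pairs $(c,z)$ with $c\in\mu_i$ are tolerated, or none is.*

*(b) If $z$ is assigned and $a\in\mu_i$, then exactly one of $(a,z)$ and $(z,a)$ is tolerated.*

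For such $\mu$ and $i$, let $B$ be the set of objects $z\notin\mu_i$ for which the pairs in (a) are tolerated, and let $A=M\setminus B$. By efficiency, every object of $B$ is assigned.

Each bundle lies entirely in $B$ or entirely in $A$. Indeed, fix $a\in\mu_i$ and an agent $k\ne i$ with at least two objects. By Lemma 4(b), an object $z\in\mu_k$ lies in $A$ exactly when $(z,a)$ is tolerated. By Lemma 4(a) applied to $k$, this does not depend on $z$.

We say that the holders of $B$ are *ahead of* $i$ at $\mu$. All other agents besides $i$, including the unserved ones, are *behind* her.

**Lemma 5.** *Let $\pi(P)=\mu$, $|\mu_i|\ge2$ and $a\in\mu_i$.*

*(a) If $i$ ranks $a$ first, then an agent behind $i$ can raise $a$ to the top without changing the outcome.*

*(b) An agent $k\neq i$ is behind $i$ if and only if $i$ can secure $a$ after $k$ raises $a$ to the top.*

*(c) No pair $(b,z)$ with $b\in B$ and $z\in A$ is tolerated. Hence an agent ahead of $i$ prefers each of her objects to every object of $A$.*

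Being ahead is a linear order on the agents with at least two objects. Of any two, exactly one is ahead of the other, by Lemma 4(b). For transitivity, let $j$ be ahead of $i$ and $i$ ahead of $k$. Then $k$ is behind $i$, so Lemma 5(c) shows that $k$ is not ahead of $j$. Therefore $j$ is ahead of $k$.

If $\mu$ is not a matching, call the first agent $i$ in this order its *leader*. The agents ahead of her hold one object each, and so form a matching $\tau$ with $A=A_\tau$. We say that $\mu$ has *type* $(\tau,i,q)$, where $q=|\mu_i|$. The next two lemmas show that the type survives many changes of reports.

**Lemma 6.** *Suppose that $\pi(P)$ has type $(\tau,i,q)$. Then every $q$-subset of $A_\tau$ is in the menu of $i$ at $P$. Every report of $i$ that gives her some object of $A_\tau$ yields an outcome of type $(\tau,i,q)$. In particular, $\pi_i(P)$ consists of her $q$ best objects in $A_\tau$.*

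**Lemma 7.** *Suppose that $\pi(P)$ has type $(\tau,i,q)$.*

*(a) If an agent behind $i$ changes her report, the outcome keeps its type and $i$ keeps her bundle.*

*(b) The outcome has type $(\tau,i,q)$ at every profile where each agent served by $\tau$ ranks her $\tau$-object first and $i$ ranks an object of $A_\tau$ first.*

**Theorem 1.** *If preferences are lexicographic, a mechanism is strategyproof, non-bossy and efficient if and only if it is a trading quota mechanism.*

*Proof.* Both directions are by induction on the number of agents, the case of no agents being trivial.

**Sufficiency.** Let $\pi$ be a trading quota mechanism with round $g$.

For efficiency, we need only consider $g(P)\in E(\tau,i)$ for a chosen exit. Given $x\in A_\tau$, some report of $i$ makes $g$ produce $\tau+(i,a)$ with $a\neq x$, which leaves $x$ unassigned. Since $g$ is efficient,

$$\text{every agent served by }\tau\text{ prefers her object to every object of }A_\tau. \tag{1}$$

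Take a picking sequence for $g(P)$ and delete the turn of $i$. By (1), it now produces $\tau$. Appending $q$ turns for $i$ and a picking sequence for the continuation produces $\pi(P)$, so Lemma 1 applies.

For incentives, fix an agent $t$ and the other reports. If $g$ does not serve $t$, then she affects neither the round nor the enlarged pick that may follow it. Strategyproofness and non-bossiness for her are inherited from the continuation, if there is one.

Otherwise, let $O$ be the set of objects that $t$ can obtain in $g$. By non-bossiness, each $x\in O$ determines the matching. If that matching lies in a chosen set $E(\tau,t)$, call $A_\tau$ a *block*. Then $A_\tau\subseteq O$, and each $y\in A_\tau$ determines the matching $\tau+(t,y)$. If it lies in no such set, call $\{x\}$ a block. Since the chosen sets are disjoint, the blocks partition $O$.

Every report gives $t$ a subset of one block, of a size determined by the block. Truthful reporting selects the block that contains her best object in $O$, and gives her the best subset of that size. She prefers this bundle to every subset of another block, so she cannot gain by lying. Her bundle also determines the block, and the block and bundle together determine the rest of the outcome. Hence she cannot be bossy.

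**Necessity.** Let $\pi$ have the three properties. If $\pi(P)$ is a matching, put $g(P)=\pi(P)$. If it has type $(\tau,i,q)$, put $g(P)=\tau+(i,a)$, where $a$ is the best object of $\pi_i(P)$ under $P_i$. Thus each agent served by $g$ receives the best object of her bundle under $\pi$.

*Step 1: $g$ is a trading round.* An agent not served by $g(P)$ either is unserved in the matching $\pi(P)$ or is behind the leader. By Lemma 2(a) or Lemma 7(a), she cannot change $g(P)$. It remains to consider an agent $t$ who is served under all of her reports.

Let $P'=(P_t',P_{-t})$. Since $\pi$ is strategyproof, the best object of $\pi_t(P)$ is at least as good under $P_t$ as every object of $\pi_t(P')$. So $g$ is strategyproof.

Suppose that $g$ gives $t$ the same object $x$ at $P$ and $P'$. If $\pi_t(P)=\{x\}$, then $\pi_t(P')=\{x\}$, because no bundle in a menu strictly contains another. Then $\pi(P')=\pi(P)$ and $t$ is not a leader, so $g(P')=g(P)$. Otherwise $\pi(P)$ has some type $(\tau,t,q)$, and $x\in A_\tau$. By Lemma 6, $\pi(P')$ has the same type, so $g(P')=\tau+(t,x)=g(P)$. Hence $g$ is non-bossy.

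If $\pi(P)$ is a matching, then $g(P)$ is efficient. If it has type $(\tau,i,q)$, take a picking sequence for $\pi(P)$, keep only the turns of agents served by $\tau$, and append one turn for $i$. By Lemmas 5(c) and 6, this produces $g(P)$. Hence $g$ is efficient.

*Step 2: exits and quotas.* Let $(\tau,i,q)$ be the type of some outcome. We claim that, for every $P$,

$$\pi(P)\text{ has type }(\tau,i,q)\iff g(P)\in E(\tau,i). \tag{2}$$

The forward implication holds by definition. Conversely, suppose that $g(P)=\tau+(i,a)$. Let each agent served by $g(P)$ raise her object in $g(P)$ to the top. These agents hold those objects in $\pi(P)$, so the outcome of $\pi$ does not change. By Lemma 7(b), it has type $(\tau,i,q)$.

By (2) and Lemma 6, the pair $(\tau,i)$ is an exit of $g$, and every member of $E(\tau,i)$ is an outcome of $g$. An outcome of $\pi$ has at most one type. So (2) also shows that $(\tau,i)$ determines $q$, and that the sets $E(\tau,i)$ of different types are disjoint. Choose these exits, with these quotas. If $g(P)$ lies in none of the chosen sets, then $\pi(P)=g(P)$.

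*Step 3: continuations.* Fix a type $(\tau,i,q)$ and a $q$-subset $S\subseteq A_\tau$. Let $R$ be a profile of rankings of $A_\tau\setminus S$ by the agents behind $i$. Extend it to a full profile $\hat R$ as follows. The agents served by $\tau$ rank their objects first, agent $i$ ranks $S$ first, and the others rank $A_\tau\setminus S$ first, according to $R$. All remaining comparisons are fixed independently of $R$.

By Lemmas 7(b) and 6, the outcome $\pi(\hat R)$ carries out $\tau$ and gives $S$ to $i$. Let $h(R)$ be the rest of this outcome. A manipulation, a bossy deviation or a Pareto improvement for $h$ would also be one for $\pi$. By induction, $h$ is a trading quota mechanism.

Finally, suppose that $\pi(P)$ has type $(\tau,i,q)$ and gives $S$ to $i$. Let $R$ be the restriction of $P$. Every envy pair of $\pi(P)$ at $\hat R$ is also one at $P$, so $\pi(\hat R)=\pi(P)$ by Lemma 2(a). Thus $h$ is the required continuation. ∎

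The theorem of [9] is the neutral case, and it can be recovered briefly. At unanimous profiles, neutrality and efficiency fix one picking sequence. Lemma 2(a) extends it to all profiles, as in the proof of [6, Theorem 1]. By Lemma 4, no other agent picks between two turns of the same agent.

Definition 6 seems to allow one agent to choose among several exits. In fact she never can, so menus have a simple form.

**Proposition 1.** *Let preferences be lexicographic and let $\pi$ be strategyproof, non-bossy and efficient. In any menu, the bundles with at least two objects, if there are any, are exactly the $q$-subsets of one set, for one value of $q$.*

## 6 Sequential Trading Mechanisms

Call a mechanism *size-invariant* if no agent can change the size of her own bundle by changing her report. Fixed individual quotas imply this property, but it also allows an agent's quota to depend on the choices of others. Under size-invariance, exits are no longer needed and the domain can be enlarged.

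Let $\mathcal D$ be any set of strict preferences over bundles that contains all lexicographic preferences, and whose members are *monotone*: each bundle is preferred to its proper subsets. Definitions 2 and 3 apply to $\mathcal D^N$ with preferences in place of rankings.

**Definition 7 (Sequential Trading Mechanism).** A *sequential trading mechanism* proceeds in finitely many steps. Each step does one of the following with the remaining agents and objects:

- it runs a trading round, using the agents' rankings of single objects; or
- it lets one agent take her most preferred bundle of a prescribed positive size.

Served agents leave with their objects. The next step, or the decision to stop, depends only on the outcomes of the earlier steps.

A *sequential dictatorship* is a mechanism that uses only steps of the second kind.

**Theorem 2.** *A mechanism on $\mathcal D^N$ is a sequential trading mechanism if and only if it is strategyproof and non-bossy and its restriction to lexicographic profiles is efficient and size-invariant.*

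*Proof.* In a sequential trading mechanism, an agent cannot affect a step that does not serve her. So the step that serves her, if any, does not depend on her report. That step is strategyproof, non-bossy and size-invariant, and her report is not used afterwards. At a lexicographic profile, concatenating picking sequences for the steps proves efficiency.

For the converse, first let $\mathcal D$ be the lexicographic domain, and use induction on $|N|$. Suppose that $\pi(P)$ has type $(\tau,i,q)$. By Lemma 6, Proposition 1 and size-invariance, the menu of $i$ consists of the $q$-subsets of $A_\tau$. By Lemmas 6 and 7(a),

$$\text{neither }i\text{ nor any agent behind her can change the type.} \tag{3}$$

Put $g^\circ(P)=\tau$ in this case, and $g^\circ(P)=\pi(P)$ if $\pi(P)$ is a matching. By (3) and Lemma 2(a), an agent not served by $g^\circ$ cannot affect it. A served agent is therefore served under all of her reports, and receives the same bundle as under $\pi$. Since $g^\circ(P)$ is a function of $\pi(P)$, the mechanism $g^\circ$ is strategyproof and non-bossy. It is efficient by the argument of Step 1 above, without the final turn. So $g^\circ$ is a trading round.

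Suppose that $\pi(P)$ has type $(\tau,i,q)$ and $g^\circ(P')=\tau$. In both profiles, give each agent served by $\tau$ one fixed ranking with her object first. Neither outcome changes. The profiles now differ only in the reports of $i$ and the agents behind her, so $\pi(P')$ has the same type by (3).

Thus the outcome of $g^\circ$ determines whether $\pi$ stops and, if it does not, who picks next and how many objects she takes. What follows is the continuation $h$ of Step 3, which inherits size-invariance. By induction, $\pi$ is a sequential trading mechanism.

Now let $\mathcal D$ be general. By what we have shown, $\pi$ agrees on lexicographic profiles with a sequential trading mechanism $\pi'$, and $\pi'$ is strategyproof and non-bossy on $\mathcal D^N$. We prove $\pi=\pi'$ by induction on the number of agents whose reports are not lexicographic.

Let $t$ be such an agent, and fix the other reports. In either mechanism, suppose that some report gives her $S$. A lexicographic report with $S$ first gives her a superset of $S$, by strategyproofness. By monotonicity and strategyproofness, this superset equals $S$, and by non-bossiness the whole allocation is the same. So every allocation she can reach is reached by a lexicographic report. By induction, she can reach the same allocations under $\pi$ and $\pi'$. Strategyproofness selects the same bundle for her in both, and non-bossiness then selects the same allocation. ∎

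For fixed individual quotas, we can now say exactly when the sequential dictatorship conclusion of [9] is valid.

**Corollary 1.** *Let preferences be lexicographic, and fix quotas $q_i\ge1$ with $\sum_i q_i\le|M|$. Among mechanisms that always give each agent $i$ exactly $q_i$ objects, the strategyproof, non-bossy and efficient ones are the sequential trading mechanisms. All of them are sequential dictatorships if and only if at most one quota equals one.*

*Proof.* The first statement follows from Theorem 2.

A round can serve only agents with quota one. Suppose that there is at most one such agent. The others are never served by a round and cannot affect it. So each round either always serves nobody or always serves that agent. In the second case, efficiency gives her the best remaining object, and the round is a dictator turn.

If two agents have quota one, let the first own one object and the second own the rest. Run top trading cycles between them, and let the others follow in a fixed order. No agent always receives her top object, so this is not a sequential dictatorship. ∎

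With fixed positive quotas, the remaining objects are always at least as numerous as the remaining agents. Every round in Corollary 1 is therefore the initial part of a trading cycles mechanism.

## 7 Fair Quota Mechanisms

An allocation is *envy-free up to one object* (EF1) if, whenever $\mu_i\neq\emptyset$, each agent $t$ weakly prefers $\mu_t$ to $\mu_i-x$ for some $x\in\mu_i$. It is *envy-free up to any object* (EFX) if this holds for every $x\in\mu_i$. A mechanism has either property if its outcome has it at every profile. The next result removes neutrality from the characterization in [10, Theorem 2].

**Corollary 2.** *Let preferences be lexicographic and let $\pi$ be strategyproof, non-bossy and efficient. The following are equivalent.*

1. *$\pi$ is EF1.*
2. *$\pi$ is EFX.*
3. *$\pi$ can be written as a trading quota mechanism in which, for every chosen exit $(\tau,i)$, the matching $\tau$ serves all agents except $i$.*

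*Proof.* Suppose that some outcome has type $(\tau,i,q)$ and that an agent $t$ is behind $i$. Let the agents served by $\tau$ rank their objects first, and let $i$ and $t$ rank the same two objects of $A_\tau$ first. By Lemmas 7(b) and 6, agent $i$ receives both. One of them remains after any single removal, so EF1 fails. Hence, if $\pi$ is EF1, the representation constructed in Theorem 1 satisfies condition 3.

Under condition 3, a bundle with at least two objects lies in $A_\tau$ for the exit that was reached. By (1), no other agent envies it. Every other nonempty bundle becomes empty after one removal, so $\pi$ is EFX. Finally, EFX implies EF1. ∎

## 8 Discussion

Under lexicographic preferences, strategyproofness, non-bossiness and efficiency confine trade to single objects. An agent who receives a larger bundle takes it all at once, from everything that the agents ahead of her leave. She may take part in the preceding round, as in Example 1, but her only alternatives there are single objects. A planner who gives up neutrality can therefore honor claims to particular objects. She still cannot achieve EF1 if two agents are ever to receive several objects each at the same profile.

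Our results have two limits. First, Theorem 1 is a reduction to single-unit mechanisms. We related these to trading cycles only for rounds with at least as many objects as agents, and we prove nothing new about their internal structure. Second, beyond the lexicographic domain we assumed size-invariance. The last part of the proof of Theorem 2 shows that any trading quota mechanism has at most one strategyproof and non-bossy extension to $\mathcal D^N$. We leave open which of those that are not size-invariant have one.

## A Missing Proofs

### A.1 Proof of Lemma 1

Let a picking sequence produce $\mu$, and suppose that every agent weakly prefers $\nu$. We show by induction over the picks that each picked object has the same holder in $\nu$. Suppose that $i$ picks $x$. All objects she prefers to $x$ were picked earlier, so $\mu_i$ and $\nu_i$ agree on them. Since she weakly prefers $\nu_i$, it contains $x$. If $\nu$ assigns as many objects as $\mu$, it follows that $\nu=\mu$.

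Conversely, let $\mu$ be efficient. Call an agent *active* while some object of her bundle is unpicked. Give a turn to any active agent whose best unpicked object lies in her own bundle, and repeat. Suppose that this stops while some agent is active.

No active agent's best unpicked object is unassigned, since she could exchange one of her own unpicked objects for it. So each active agent can point to the holder of her best unpicked object, who is another active agent. Trading these objects along a cycle makes every member better off, which contradicts efficiency. ∎

### A.2 Proof of Lemma 2

(a) Change the reports one at a time. Let the agent concerned receive $S$ before and $S'$ after, and suppose that $S\neq S'$. By strategyproofness, the best object $x$ of $S\triangle S'$ under her old ranking lies in $S$. So no pair $(x,y)$ with $y\in S'\setminus S$ is an envy pair before the change, and hence none is afterwards. Her new ranking therefore also prefers $S$ to $S'$, contradicting strategyproofness. Thus $S=S'$, and non-bossiness applies.

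(b) If she does not receive $y$, then by (a) lowering $y$ again leaves the new outcome unchanged. So the two outcomes coincide.

(c) Otherwise the best object in the symmetric difference of her two bundles is the same under both rankings. Both rankings then strictly prefer the same bundle, contradicting strategyproofness. ∎

### A.3 Proof of Lemma 3

(a) Let $i$ rank $\mu_i-c,\,c,\,z$. The outcome is still $\mu$. If she swaps $c$ and $z$, the outcome must change, because $(c,z)$ is not tolerated. By Lemma 2(b, c), she receives all of $\mu_i-c+z$.

(b) By (a), some report of $i$ gives her both $a$ and $z$. At that outcome $k$ does not hold $z$, so the swap changes nothing. Hence $i$ can secure $a$ after the swap. Since $P_i$ ranks $a$ first, she receives it under $P_i$. Thus $k$ does not receive $a$, and the outcome remains $\mu$ by Lemma 2(b).

(c) Suppose that some report of $i$ gives her $a$ while $k$ does not receive $z$. Then $k$ can swap $z$ and $a$ without changing that outcome, so $i$ can secure $a$ after the swap.

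Now let $i$ rank $\mu_i$ first, with $a$ on top. Before the swap the outcome is $\mu$. The swap must change it, because $(z,a)$ is not tolerated, so $k$ receives $a$. But $i$ ranks $a$ first and can secure it, a contradiction. ∎

### A.4 Proof of Lemma 4

(a) Suppose that $a,c\in\mu_i$, that $(a,z)$ is tolerated, and that $(c,z)$ is not. Put $T=\mu_i-a-c$. Let every other agent rank her own bundle first and rank $a$ above $c$.

By Lemma 3(a), agent $i$ can secure $T+a+z$. She cannot secure $T+c+z$, because the ranking $T,c,z,a$ creates only the envy pair $(a,z)$ and so yields $\mu$. Under the ranking $T,z,c,a$ she therefore receives $T$, $z$ and $a$, but not $c$. She prefers $c$ to $a$, while $c$ is either unassigned or held by an agent who prefers $a$ to $c$. This contradicts efficiency.

(b) Fix $c\in\mu_i-a$, and let $k$ be the holder of $z$.

*At least one pair is tolerated.* If $(a,z)$ is not tolerated, then by (a) neither is $(c,z)$. Take a profile at which $\mu$ has no envy pairs, $i$ ranks $a$ first, and $k$ ranks $\mu_k-z,\,z,\,a$. Lemma 3(b) shows that $(z,a)$ is tolerated.

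*At most one pair is tolerated.* Let $X=\{a,c,z\}$. Let every agent $t$ rank $\mu_t\setminus X$ first in a fixed order, then $X$ in a variable order, and then the rest in a fixed order. Recording only the allocation of $X$ defines a mechanism $h$ on $X$.

This mechanism has our three properties. By Lemma 2(c), reordering $X$ does not change what an agent receives above $X$, so a gain within $X$ would be a gain under $\pi$. If her part of $X$ is also unchanged, then her two reports compare the two full bundles in the same way. Strategyproofness makes these bundles equal, and non-bossiness of $\pi$ applies. Finally, a Pareto improvement within $X$ is also one for the full allocation.

Suppose that both pairs are tolerated. Fix the other agents' orders of $X$, and write a profile of $h$ as the pair of orders of $i$ and $k$. Define two allocations of $X$ by
$$\alpha_i=\{a,c\},\quad\alpha_k=\{z\},\qquad\qquad\beta_i=\{c,z\},\quad\beta_k=\{a\}.$$
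Since $(z,a)$ and $(a,z)$ are each tolerated at $\mu$,
$$h(caz,\,azc)=h(cza,\,zac)=\alpha. \tag{4}$$

At $(cza,azc)$ the allocation $\alpha$ is inefficient, so the outcome is different. This profile arises from the first profile in (4) by a swap of $i$, so she receives $c$ and $z$. It arises from the second by a swap of $k$, so $k$ receives $a$. Hence $\beta$ is an outcome of $h$.

The only envy pair of $\beta$ at the first profile in (4) is $(z,a)$. Its only envy pair at the second is $(a,z)$. By (4), neither pair is tolerated at $\beta$ under $h$. This contradicts the "at least one" statement, applied to $h$ and $\beta$. ∎

### A.5 Proof of Lemma 5

(a) Raise $a$ one swap at a time. Passing an object that the agent does not hold changes nothing, by Lemma 2(a). If she holds the object $z$ being passed, then $z\in A$, so $(c,z)$ is not tolerated for any $c\in\mu_i$. Lemma 3(b) applies.

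(b) Let $i$ rank $\mu_i$ first, with $a$ on top. This affects neither the outcome nor what she can secure. If $k$ is behind $i$, then by (a) agent $i$ still receives $a$ after $k$ raises it. If $k$ is ahead of $i$, then raising $a$ creates an envy pair that is not tolerated, by Lemma 4(b). So $k$ receives $a$, and $i$ cannot secure it.

(c) For $z\in\mu_i$ this is Lemma 4(b), and for unassigned $z$ it follows from efficiency. Otherwise, $b$ is held by some $j$ ahead of $i$, and $z$ by some $k$ behind $i$. Suppose that $(b,z)$ is tolerated, and fix $c\in\mu_i-a$.

Let $j$ rank $\mu_j-b,\,z,\,b,\,c$. Let all others rank their own bundles first, with $a$ on top for $i$. The only envy pair is $(b,z)$, so the outcome is $\mu$. By (a), it remains $\mu$ when $k$ raises $a$ to the top. It also remains $\mu$ when $i$ then changes to the ranking $\mu_i-a,\,a,\,b$.

Now let $i$ swap $a$ and $b$. Then $i$ prefers $b$ to $a$, agent $j$ prefers $z$ to $b$, and $k$ prefers $a$ to $z$. So $\mu$ is inefficient and the outcome changes. By Lemma 2(b, c), agent $i$ receives both $b$ and $c$.

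However, $(b,c)$ is not tolerated at $\mu$, and $j$ ranks $c$ immediately below $b$. By Lemma 3(c), agent $j$ keeps $b$ under every report of $i$ that gives $c$ to $i$. This is a contradiction. ∎

### A.6 Proof of Lemma 6

Write $\mu=\pi(P)$ and $A=A_\tau$. For each $j$ served by $\tau$, let $b_j$ be her object.

**Claim.** *If $\nu=\pi(P_i',P_{-i})$ and $\nu_i$ meets $\mu_i$, then $\nu$ has type $(\tau,i,q')$ for some $q'$.*

Take $a\in\mu_i\cap\nu_i$. By Lemma 2(a), we may assume that $P_i'$ ranks $a$ first. Each $j$ served by $\tau$ ranks $a$ below $b_j$, by Lemma 5(c). Obtain $Q_{-i}$ from $P_{-i}$ by letting each such $j$ raise $a$ to the position immediately below $b_j$. No envy pair is added, so $\pi(P_i,Q_{-i})=\mu$.

Let $\rho=\pi(P_i',Q_{-i})$. Since $\mu_i$ is in the menu of $i$ against $Q_{-i}$, we have $a\in\rho_i$ and $\rho_i\neq\{a\}$. By Lemma 3(c), we have $b_j\in\rho_j$ for every $j$ served by $\tau$.

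The test in Lemma 5(b) depends only on $a$ and $Q_{-i}$. Hence the same agents are ahead of $i$ at $\mu$ and at $\rho$. Let $j$ be one of them. By Lemma 5(c) at $\rho$, she holds nothing ranked below $a$. By Lemma 5(c) at $\mu$, every object she ranks above $b_j$ is some $b_{j'}$, and $j'$ holds that object in $\rho$. Therefore $\rho_j=\{b_j\}$, and $\rho$ has type $(\tau,i,|\rho_i|)$.

These agents do not hold $a$, so they can lower it to its original position without changing the outcome. Thus $\rho=\nu$, which proves the claim. The claim applies equally with any other report of $i$ in place of $P_i$, provided that she is the leader under that report.

Now let $S$ be a bundle in the menu of $i$ whose outcome has type $(\tau,i,q)$. Take $c\in S$ and $x\in A\setminus S$. By Lemma 3(a), the menu contains some $S'\supseteq S-c+x$. Since $q\ge2$, the bundle $S'$ meets $S$, so its outcome has type $(\tau,i,q')$ for some $q'$.

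We have $c\notin S'$, since otherwise $S\subsetneq S'$. Lemma 3(a), applied at the outcome of $S'$, shows that $i$ can secure $S'-x+c$. This set contains $S$, so it equals $S$. Hence $S'=S-c+x$.

Single exchanges connect all $q$-subsets of $A$. So all of them are in the menu, with outcomes of type $(\tau,i,q)$. Any bundle in the menu that meets $A$ meets one of them. By the claim, its outcome has type $(\tau,i,q')$, and in particular the bundle lies in $A$. Since no bundle in the menu strictly contains another, $q'=q$. ∎

### A.7 Proof of Lemma 7

(a) It suffices to treat one swap by an agent $k$ behind $i$, since she remains behind $i$ as long as the type is preserved. Let $x$ be the object that she lowers.

Let $Y$ be the set of objects that $P_i$ ranks above the best object of $A_\tau$. Agent $i$ receives a subset of $A_\tau$, and this is her best available bundle. So no bundle in her menu meets $Y$.

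Choose a $q$-subset $S\subseteq A_\tau$ that contains $x$ if $x\in A_\tau$. Let $i$ rank $Y$ first and $S$ next. By Lemma 6, she receives $S$ and the outcome has type $(\tau,i,q)$. In this outcome $x$ is held by $i$ or by an agent served by $\tau$. So the swap of $k$ leaves this outcome unchanged.

Two things follow about the menu of $i$ after the swap. No bundle in it meets $Y$, since she ranks $Y$ first and receives none of it. Also, Lemma 6 applies to it with the same type. Under her original ranking $P_i$, she therefore receives her best object in $A_\tau$. By Lemma 6, the outcome has type $(\tau,i,q)$, and she receives her $q$ best objects in $A_\tau$, as before.

(b) Move from $P$ to the given profile in three stages. First change the reports of the agents served by $\tau$, which preserves the outcome by Lemma 2(a). Next change the report of $i$. She can secure her new top object, so Lemma 6 preserves the type. Finally, change the reports of the agents behind her one at a time, using (a). ∎

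### A.8 Proof of Proposition 1

Use induction on $|N|$ and the round $g$ constructed in the proof of Theorem 1. Fix $i$ and $P_{-i}$. If $g$ does not serve $i$, then her menu is $\{\emptyset\}$ or a menu in a continuation, and we are done. Otherwise she is the leader whenever she receives at least two objects. By Lemma 6, it remains to show that she cannot reach two types $(\tau,i,q)$ and $(\tau',i,q')$ with $A_\tau\cap A_{\tau'}=\emptyset$.

Suppose that she can, and take $a\in A_\tau$ and $a'\in A_{\tau'}$. Let $L$ be a report of $i$ whose outcome $\nu$ has the second type. Let $L^a$ be $L$ with $a$ raised to the top. By Lemma 6, its outcome $\mu$ has the first type. Some agent $j$ holds $a'$ in $\tau$, and by Lemma 5(c) she prefers $a'$ to $a$.

Let $j$ raise $a$ to the position immediately above $a'$. The pair $(a',a)$ is not tolerated at $\mu$, so $j$ now receives $a$ when $i$ reports $L^a$. Since $i$ does not hold $a$, she can lower it without effect. Hence $j$ also receives $a$ when $i$ reports $L$. We show that this is impossible.

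If $j$ is behind $i$ at $\nu$, then her change preserves the second type, by Lemma 7(a). Since $a\notin A_{\tau'}$, the object $a$ stays with an agent served by $\tau'$, and that agent is not $j$.

If $j$ is ahead of $i$ at $\nu$, then by Lemma 5(c) she prefers her object in $\nu$ to $a'$, and hence that object is not $a$. Her change adds no envy pair, so the outcome remains $\nu$. Again she does not receive $a$. ∎
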